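# Dimension-Free Optimal Rates for Oracle-Robust Online Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much preference feedback is needed to optimize the oracle-robust online alignment objective of Li, Gaur and Aggarwal (2026). This objective is nonconvex and nonsmooth, and its sampling law moves with the policy. For log-linear policies, they reach squared Moreau-envelope stationarity $\varepsilon$ with $\widetilde O(\varepsilon^{-2})$ comparisons. We show that $\widetilde O(\varepsilon^{-1})$ comparisons suffice, under weaker assumptions and with no dependence on the dimension, and that $\Omega(\varepsilon^{-1})$ are necessary. The upper bound comes from a sample-based version of Ekeland's variational principle and uses empirical risk minimization as a subroutine. We also give a polynomial-time method that draws $\widetilde O(\varepsilon^{-3/2})$ response pairs and labels only $O(\varepsilon^{-1})$ of them, again independently of the dimension. The optimal number of preference queries is therefore $\Theta(\varepsilon^{-1})$.

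## 1 Introduction

In online alignment, a language model proposes pairs of responses and a preference oracle ranks them. The SAIL objective (Ding et al., 2024) accounts for the fact that the model generates its own training data. Li, Gaur and Aggarwal (2026), henceforth LGA, protect this objective against an oracle whose preference probabilities may be wrong by up to $\rho$. Their main theorem states that projected stochastic subgradient descent achieves $\mathbb E\|\nabla F_\lambda(\theta)\|^2\le\varepsilon$ after $\widetilde O(\varepsilon^{-2})$ comparisons, where $F_\lambda$ is the Moreau envelope of the constrained robust loss. Each comparison costs an annotation, so we ask whether this exponent can be lowered.

Two bodies of work bear on the question. Within alignment, Wu et al. (2026a) extend the $\widetilde O(\varepsilon^{-2})$ rate to listwise feedback, and Wu et al. (2026b) obtain $\widetilde O(\varepsilon^{-1})$ for a different objective, in which a reverse-KL term adds strong curvature to non-robust SAIL. In stochastic optimization, sample reuse gives $\widetilde O(d/\varepsilon)$ in dimension $d$ (Davis and Drusvyatskiy, 2022; Montenegro et al., 2025). The dimension-free improvements on $\varepsilon^{-2}$ that we know of require smoothness or convexity (Foster et al., 2018; Xu et al., 2020; Davis and Drusvyatskiy, 2018). The robust objective has neither.

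A better generic subgradient method cannot close the gap, because weakly convex optimization requires $\Omega(\varepsilon^{-2})$ first-order queries (Li and Pan, 2026). Uniform convergence of function values does not close it either: $n$ samples give excess loss $n^{-1/2}$, which certifies only $\|\nabla F_\lambda\|^2\lesssim n^{-1/2}$. We use a finer property. A batch drawn at a parameter $c$ estimates every nearby loss difference $L(u)-L(c)$ with error proportional to $\|u-c\|$. Minimizing this estimate plus a norm penalty halves the additive error in Ekeland's inequality while barely increasing its slope. Logarithmically many batches then certify stationarity.

The paper contributes three results.

- **An upper bound.** From any starting point, an on-policy method needs $\widetilde O(\varepsilon^{-3/2})$ comparisons, with polynomial constants. With a warm start it needs $\widetilde O(\varepsilon^{-1})$ comparisons in total, and its output is also nearly globally optimal (Theorem 4.1 and Corollary 4.2).
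- **A matching lower bound.** Every algorithm needs $\Omega(\varepsilon^{-1})$ labels (Theorem 4.3).
- **A polynomial-time method.** Convex subproblems suffice to use only $O(\varepsilon^{-1})$ labels and $\widetilde O(\varepsilon^{-3/2})$ pairs in total (Theorem 5.1).

None of these sample bounds depends on $d$. They do not require LGA's smoothness assumption, a finite response set, or a Bradley–Terry oracle.

## 2 Problem Setup

Prompts $x$ are drawn from an unknown law $\mu$, and responses lie in a finite or countable set $Y$. We translate the parameter so that the reference policy corresponds to $\theta=0$.

**Assumption 1 (Bounded log-linear policies).** The feature map $\psi$ takes values in $\mathbb R^d$ and satisfies $\|\psi(x,y)\|\le B$. The policies are
$$
\pi_\theta(y\mid x)=\pi_0(y\mid x)\,e^{\langle\theta,\psi(x,y)\rangle-A_x(\theta)},
$$
where $A_x$ is the log-normalizer. The feasible set $\Theta$ is closed and convex, contains $0$, and lies in the ball $\mathbb B(0,D)$.

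For $z=(x,y_1,y_2)$, write $\psi_j=\psi(x,y_j)$ and
$$
d_\theta(z)=\mu(x)\pi_\theta(y_1\mid x)\pi_\theta(y_2\mid x),\qquad h_\theta(z)=\langle\theta,\psi_1-\psi_2\rangle .
$$
When queried on $z$, the nominal oracle returns an independent label $s\in\{\pm1\}$. The label equals $1$ with probability $p^\star(z)$, the probability that $y_1$ is preferred to $y_2$. A *comparison* is a triple together with its label.

**Assumption 2 (Admissible radius).** We have $0\le\rho\le p^\star(z)\le1-\rho$ for all $z$.

Both assumptions follow from those of LGA, and both are in force throughout.

**Background (the robust objective).** Fix $\beta>0$ and let $\sigma$ be the logistic function. The robust loss $L^W_\rho(\theta)$ is the largest value of $\mathbb E_{d_\theta}[-\log\sigma(\beta sh_\theta)]$ over oracles $p$ with $|p-p^\star|\le\rho$. Given $z$, the loss is affine in $p(z)$ with slope $-\beta h_\theta(z)$. The worst oracle therefore adds $\rho\beta|h_\theta(z)|$, which is LGA's decomposition. Subtracting a constant, we work with
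$$
L(\theta):=L^W_\rho(\theta)-\log2=\mathbb E_{d_\theta}\,f_s(h_\theta),
$$
where
$$
f_s(t)=\varphi(t)-\tfrac\beta2st,\qquad \varphi(t)=\log\cosh\tfrac{\beta t}2+\rho\beta|t| .
$$
Each $f_s$ is convex, is $\frac32\beta$-Lipschitz, and vanishes at $0$. The natural gradient scale is
$$
G:=\beta B(1+BD).
$$

**Background (stationarity).** Let $F=L+I_\Theta$, where $I_\Theta$ is $0$ on $\Theta$ and $+\infty$ elsewhere. Let $\kappa>0$ be any constant for which $L+\frac\kappa2\|\cdot\|^2$ is convex on $\Theta$. Fix $\lambda\in(0,1/\kappa)$, which LGA call $\lambda_{\rm env}$, and put $\chi=1-\kappa\lambda$. The Moreau envelope is
$$
F_\lambda(\theta)=\min_u\Big\{F(u)+\frac1{2\lambda}\|u-\theta\|^2\Big\}.
$$
Its minimizer $\hat\theta$ is unique, and $\nabla F_\lambda(\theta)=(\theta-\hat\theta)/\lambda\in\partial F(\hat\theta)$ (Davis and Drusvyatskiy, 2019).

The goal is $\mathbb E\|\nabla F_\lambda(\theta)\|^2\le\varepsilon$ for a given $\varepsilon\in(0,G^2]$. The notation $\widetilde O$ hides logarithmic factors, none of which involves $d$.

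## 3 Proposed Approach

We first reduce stationarity to an inequality between function values. We then show how accurately one batch estimates differences of values, and turn that accuracy into the required inequality.

### 3.1 Regularity of $L$

**Lemma 3.1 (Regularity).** On $\Theta$, the function $L$ is $12G$-Lipschitz and $36BG$-weakly convex, and $\max L-\min L\le4\beta BD$.

Thus $\kappa=36BG$ is always admissible, as is LGA's constant under their assumptions. For $\tau>0$, define the slope at scale $\tau$ by
$$
V_\tau(\theta)=\frac1\tau\max_{u\in\Theta\cap\mathbb B(\theta,\tau)}\big(L(\theta)-L(u)\big).
$$

**Lemma 3.2 (From slope to stationarity).** For every $\theta\in\Theta$ and $\tau>0$,
$$
\|\nabla F_\lambda(\theta)\|\le\max\Big\{\frac\tau\lambda,\frac{V_\tau(\theta)}\chi\Big\}\qquad\text{and}\qquad\|\nabla F_\lambda(\theta)\|\le24G .
$$

Both lemmas are proved in Appendix B.

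### 3.2 Anchored estimates of $L$

Given an anchor $c\in\Theta$ and $n$ independent comparisons $(z_i,s_i)$ from $d_c$, define
$$
w_{c,u}(z)=\frac{\pi_u(y_1\mid x)\pi_u(y_2\mid x)}{\pi_c(y_1\mid x)\pi_c(y_2\mid x)},\qquad
\widehat L_c(u)=\frac1n\sum_{i=1}^n\Big[w_{c,u}(z_i)f_{s_i}(h_u(z_i))-f_{s_i}(h_c(z_i))\Big].
$$
This is an unbiased estimate of $L(u)-L(c)$.

**Theorem 3.3 (Dimension-free deviation).** Let $\zeta\in(0,1)$.

(a) For each $r>0$, with probability at least $1-\zeta$,
$$
\sup_{u\in\Theta\cap\mathbb B(c,r)}\big|\widehat L_c(u)-L(u)+L(c)\big|\le100\,e^{6Br}Gr\sqrt{\frac{\log(e/\zeta)}n}.
$$

(b) Suppose that $Y$ is finite and the two responses are instead drawn independently and uniformly. Set
$$
\widehat L_{\rm unif}(u)=\frac{|Y|^2}n\sum_{i=1}^n\pi_u(y_{1i}\mid x_i)\pi_u(y_{2i}\mid x_i)f_{s_i}(h_u(z_i)).
$$
With probability at least $1-\zeta$, we have $\sup_\Theta|\widehat L_{\rm unif}-L|\le100|Y|^{5/2}GD\sqrt{\log(e/\zeta)/n}$.

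*Proof sketch.* In (a), each summand is a Lipschitz function of two linear forms and one log-normalizer, and the log-normalizer reduces to linear forms by contraction and Jensen's inequality. Only values of $f_s$ appear, so its kink is harmless. See Appendix C.2.

### 3.3 A sample-based Ekeland principle

The next statement is deterministic, and its proof uses neither convexity nor smoothness.

**Theorem 3.4 (Recursive Ekeland steps).** Let $\Omega\subseteq\Theta$ be compact, $\theta_0\in\Omega$, $\alpha,\tau>0$, $K\ge6$ and $\eta=\alpha/K$. For $k=0,\dots,K-1$, suppose that
$$
\big|\widehat L_{\theta_k}(u)-L(u)+L(\theta_k)\big|\le\eta\big(\|u-\theta_k\|+\tau\big)\quad\text{for all }u\in\Omega,\tag{1}
$$
and let
$$
\theta_{k+1}\in\arg\min_{u\in\Omega}\Big\{\widehat L_{\theta_k}(u)+\big(\alpha+(6k+5)\eta\big)\|u-\theta_k\|\Big\}.\tag{2}
$$
Then
$$
L(\theta_K)+\alpha\|\theta_K-\theta_0\|\le L(\theta_0)+2\alpha\tau,\tag{3}
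$$
and every $u\in\Omega$ satisfies
$$
L(\theta_K)-L(u)\le7\alpha\|u-\theta_K\|+\alpha\tau+2^{-K}\big(L(\theta_0)-\min_\Omega L\big).\tag{4}
$$

*Proof sketch.* The current additive error bounds the length of the next step, and that length bounds the next additive error. Together the two bounds contract by one half. See Appendix C.3.

### 3.4 Algorithm development

We apply Theorem 3.4 in regions small enough that the importance weights stay bounded. The inputs are $\theta_{\rm in}\in\Theta$ and a bound $\Delta\ge L(\theta_{\rm in})-\min_\Theta L$. Set
$$
r=\frac1{12B},\qquad\alpha=\frac{\chi\sqrt\varepsilon}{18},\qquad\tau=\min\Big\{\frac r8,\frac{\lambda\sqrt\varepsilon}2\Big\},\qquad\zeta=\frac\varepsilon{(48G)^2},
$$
$$
K=\Big\lceil\log_2\frac G{B\alpha\tau}\Big\rceil,\qquad J=1+\Big\lfloor\frac{48B\Delta}\alpha\Big\rfloor,\qquad n=\Big\lceil\Big(\frac{200eGK}\alpha\Big)^2\log\frac{eJK(K+1)}\zeta\Big\rceil .
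$$

**Algorithm 1 (Recursive Ekeland alignment).** Set $c=\theta_{\rm in}$ and repeat the following epoch at most $J$ times.

1. Put $\Omega=\Theta\cap\mathbb B(c,r)$ and $\theta_0=c$.
2. For $k=0,\dots,K-1$, draw $n$ fresh comparisons from $d_{\theta_k}$ and compute $\theta_{k+1}$ by (2).
3. If $\|\theta_K-c\|\le r/2$, return $\theta_K$. Otherwise set $c=\theta_K$.

If no epoch returns, output $c$.

## 4 Analysis

**Main Result.** The guarantee for Algorithm 1 is as follows. The proofs for this section are in Appendix D.

**Theorem 4.1 (Convergence of Algorithm 1).** Algorithm 1 draws at most
$$
JKn=\widetilde O\Big(\frac{G^2}{\chi^2\varepsilon}\Big(1+\frac{B\Delta}{\chi\sqrt\varepsilon}\Big)\Big)
$$
comparisons. With probability at least $1-\zeta$, its output satisfies
$$
\|\nabla F_\lambda(\theta_{\rm out})\|^2\le\frac\varepsilon4\qquad\text{and}\qquad L(\theta_{\rm out})\le L(\theta_{\rm in})+2\alpha\tau .
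$$
Moreover, $\mathbb E\|\nabla F_\lambda(\theta_{\rm out})\|^2\le\varepsilon/2$.

**Corollary 4.2 (Oracle complexity).** The bound $\mathbb E\|\nabla F_\lambda(\theta_{\rm out})\|^2\le\varepsilon$ is attained in each of the following ways.

(a) From any starting point, Algorithm 1 uses $\widetilde O(G^3\chi^{-3}\varepsilon^{-3/2})$ comparisons.

(b) Let $W=(1+BD)\min\{e^{4BD},|Y|^{5/3}\}$. Start Algorithm 1 at a minimizer over $\Theta$ of $\widehat L_0$ if the first term attains this minimum, and of $\widehat L_{\rm unif}$ otherwise. The total number of comparisons, including those for the warm start, is
$$
\widetilde O\Big(\frac{WG^2}{\chi^2\,\varepsilon}\Big).
$$
In addition, $L(\theta_{\rm out})-\min_\Theta L\le2W\sqrt\varepsilon/B$ with probability at least $1-2\zeta$.

The exponent in (b) cannot be improved.

**Theorem 4.3 (Lower bound).** Fix $\beta,B,D>0$, $\rho\in[0,1/4)$ and $\lambda\in(0,1/(36BG))$. For every sufficiently small $\varepsilon$, there are two instances with $d=1$, one prompt, two responses and Bradley–Terry oracles for which the following holds. Any algorithm that requests at most $N$ labels, on adaptively chosen pairs, and achieves $\mathbb E\|\nabla F_\lambda(\theta_{\rm out})\|^2\le\varepsilon$ on both instances has
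$$
N\ge\frac{\beta^2B^2}{1400(1+\beta)^2\,\varepsilon}.
$$

**Remark 4.4 (Range of the radius).** Theorem 4.3 covers every radius for which the problem is nontrivial. If $\rho\ge1/4$, Assumption 2 gives $|p^\star-\frac12|\le\rho$. Then $\mathbb E[f_s(h_\theta)\mid z]\ge0$, so the reference policy is a global minimizer.

**Remark 4.5 (Role of the envelope parameter).** LGA's sample bound grows like $1/\lambda$ as $\lambda\to0$, whereas ours grows polylogarithmically. The output can therefore be placed within any inverse-polynomial distance of a point $u$ with $\operatorname{dist}(0,\partial F(u))^2\le\varepsilon$, at no cost in the rate.

## 5 On the practical role of the inner minimization

Step (2) consumes no further data, but it is a nonconvex problem, and we do not claim that it can be solved efficiently. We now give a method whose subproblems are all convex. It rests on two facts. First, labels enter only the smooth part of the objective:
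$$
L=U+Q,\qquad U(u)=\mathbb E_{d_u}\varphi(h_u),\qquad Q(u)=-\tfrac\beta2\,\mathbb E_{d_u}[s\,h_u].
$$
Second, the negative curvature of $L$ is dominated by a matrix of bounded trace. Outside a subspace of dimension $O(\varepsilon^{-1/2})$, a ridge term of size $\sqrt\varepsilon$ removes it. The outer loop then only has to remember a point of that subspace, which allows one sample to serve all the subproblems.

Let $\Lambda=C(1+\beta+B+D)^Ce^{CBD}$ for a sufficiently large absolute constant $C$. In this section and Appendix E, we keep $\zeta=\varepsilon/(48G)^2$ and set
$$
\alpha=\min\Big\{1,\ \frac{\lambda\sqrt\varepsilon}4,\ \frac{\chi\sqrt\varepsilon}{4\Lambda(11+2D)}\Big\},\qquad m=\Big\lceil\frac{8\Lambda^2}{\chi^2\varepsilon}\Big\rceil .
$$
The sample size $n=\widetilde O(\alpha^{-3})$ is specified in Appendix E. With the convention $\varphi'(0)=0$, define
$$
S_u(z)=\psi_1+\psi_2-2\nabla A_x(u),\qquad\xi_u(z)=\varphi'(h_u)(\psi_1-\psi_2)+\varphi(h_u)S_u(z),
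$$
$$
\Sigma_z=\psi_1\psi_1^\top+\psi_2\psi_2^\top+\mathbb E_{y\sim\pi_0(\cdot\mid x)}\big[\psi(x,y)\psi(x,y)^\top\big].
$$

**Algorithm 2 (Low-rank proximal alignment).**

1. From $d_0$, draw a sample $Z_1$ of $m$ labeled triples and samples $Z_2,Z_3$ of $n$ unlabeled triples each. Put
$$
\widehat Q(u)=-\frac\beta{2m}\sum_{(z,s)\in Z_1}w_{0,u}(z)\,s\,h_u(z),\qquad g(u;z)=w_{0,u}(z)\xi_u(z)+\nabla\widehat Q(u).
$$
2. Let $\Sigma_i$ be the average of $\Sigma_z$ over $Z_i$. Let $\Pi$ be the orthogonal projector onto the eigenvectors of $\Sigma_1+\Sigma_2$ with eigenvalue above $\alpha$. Let $k$ be its rank, and put $M=\Lambda(\Pi+\alpha I)$.
3. Let $\mathcal C$ be the set of points of norm at most $D+1$ in a cubic lattice of mesh $\alpha/\sqrt k$ in the range of $\Pi$, with $\mathcal C=\{0\}$ if $k=0$. For $c\in\mathcal C$, define $u(c)=\frac1n\sum_{j=1}^nu_j$ by one pass through $Z_3=(z_1,\dots,z_n)$:
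$$
u_1=0,\qquad u_{j+1}=\operatorname{proj}_\Theta\Big(u_j-\frac2{\Lambda\alpha j}\big[g(u_j;z_j)+2M(u_j-c)\big]\Big).
$$
4. Start from $c=0$ and repeat the following at most $1+\lceil\Lambda D/\alpha^2\rceil$ times. Compute $u(c)$, and return it if $\|\Pi u(c)-c\|\le2\alpha$. Otherwise replace $c$ by the lattice point nearest to $\Pi u(c)$. If no round returns, output $0$.

**Theorem 5.1 (Polynomial-time guarantee).** Algorithm 2 achieves $\mathbb E\|\nabla F_\lambda(\theta_{\rm out})\|^2\le\varepsilon$. It requests $O(\varepsilon^{-1})$ labels and draws $\widetilde O(\varepsilon^{-3/2})$ triples in total. It performs one eigendecomposition and $\widetilde O(\varepsilon^{-5/2})$ projected subgradient steps. The hidden constants depend only on $\beta,B,D,\lambda$ and $\chi$.

The proof is in Appendix E. The lattice is never enumerated. For finite $Y$, each step costs one Euclidean projection onto $\Theta$ and $\operatorname{poly}(d,|Y|,1/\varepsilon)$ further operations.

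## 6 Conclusion

For bounded log-linear policies, the number of preference queries needed to reach squared envelope stationarity $\varepsilon$ for the oracle-robust objective is $\Theta(\varepsilon^{-1})$, uniformly in the dimension. Counting every sampled pair changes this only by logarithmic factors. Robustness to oracle misspecification makes the objective nonsmooth, but it leaves the statistical exponent equal to that of nominal SAIL, which is the case $\rho=0$.

## Appendix A. Related Work

The robust objective, its decomposition and its weak convexity are due to LGA. Wu et al. (2026a) already derive weak convexity for their listwise objective without a smoothness hypothesis. Lemma 3.1 is included for its constants.

The closest statistical result is that of Davis and Drusvyatskiy (2022). For a fixed sampling law, they estimate envelope gradients uniformly at rate $\widetilde O(\sqrt{d/n})$, and at the dimension-free rate $n^{-1/4}$ for generalized linear losses. In our normalization, these correspond to $\widetilde O(d/\varepsilon)$ and $\varepsilon^{-2}$ samples. Ruan (2024) controls subdifferentials through VC dimension. For smooth policy objectives, Xu et al. (2020) obtain $O(\varepsilon^{-3/2})$ by variance reduction, and Montenegro et al. (2025) obtain $\widetilde O(d/\varepsilon)$ by importance-weighted reuse.

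Theorem 3.4 is modeled on the iterative proofs of the variational principles of Ekeland (1974) and Borwein and Preiss (1987). It also draws on recursive regularization, which gives $\widetilde O(\varepsilon^{-1})$ for convex problems (Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018). Foster et al. (2019) combine recursive regularization with empirical risk minimization to separate sample complexity from first-order complexity in the convex case. Our addition is that the anchored bound (1) can take the place of convexity.

Algorithm 2 combines four known devices. These are dimension-free convergence of smooth gradients (Foster et al., 2018), discretization of the few nonconvex directions (Vavasis, 1992), data reuse under short descriptions (Dwork et al., 2015), and absorption of martingale variance by strong convexity (Kakade and Tewari, 2008). The lower bound uses Le Cam's two-point method.

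## Appendix B. Regularity: proofs of Lemmas 3.1 and 3.2

The features are bounded, so all derivatives of $w_{c,u}$ in $u$ are locally bounded uniformly in $z$. This justifies differentiating under expectations. For $u\in\Theta$ we have
$$
|h_u|\le2BD,\qquad-\beta BD\le f_s(h_u)\le3\beta BD,\qquad\nabla_uw_{c,u}=w_{c,u}S_u,
$$
$$
\|S_u\|\le4B,\qquad\nabla S_u=-2\operatorname{Cov}_{\pi_u(\cdot\mid x)}(\psi).
$$
Also, $A_x$ is $B$-Lipschitz.

### B.1 Proof of Lemma 3.1

The range bound is immediate. For the Lipschitz bound, write
$$
L(u)-L(\theta)=\mathbb E_{d_u}[f_s(h_u)-f_s(h_\theta)]+(\mathbb E_{d_u}-\mathbb E_{d_\theta})f_s(h_\theta).
$$
The first term is at most $3\beta B\|u-\theta\|$ in absolute value. Integrating the score along the segment bounds the second by $3\beta BD\cdot4B\|u-\theta\|$. The sum is at most $12G\|u-\theta\|$.

For weak convexity, fix $\theta\in\Theta$ and take the tangent
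$$
\ell(u)=f_s(h_\theta)+f_s'(h_\theta)\langle\psi_1-\psi_2,u-\theta\rangle .
$$
Then $\ell(u)\le f_s(h_u)$, with equality at $u=\theta$. On $\Theta$ we have $|\ell|\le9\beta BD$ and $\|\nabla\ell\|\le3\beta B$. Any affine function $\ell$ satisfies
$$
v^\top\nabla^2(w_{0,u}\ell)\,v=w_{0,u}\Big[\ell\cdot\big(\langle S_u,v\rangle^2+v^\top\nabla S_uv\big)+2\langle S_u,v\rangle\langle\nabla\ell,v\rangle\Big].\tag{5}
$$
For unit $v$, both $\mathbb E_{d_u}\langle S_u,v\rangle^2$ and $|v^\top\nabla S_uv|$ are at most $2B^2$. The Hessian of $u\mapsto\mathbb E_{d_0}[w_{0,u}\ell(u)]$ therefore has norm at most
$$
36\beta B^3D+6\sqrt2\,\beta B^2\le36BG
$$
on $\Theta$. This smooth function lies below $L$ and touches it at $\theta$. Hence $L+18BG\|\cdot\|^2$ has a supporting affine function at every point of $\Theta$, and so it is convex. ∎

### B.2 Proof of Lemma 3.2

Let $q=\|\hat\theta-\theta\|$ and $\phi=L+\|\cdot-\theta\|^2/(2\lambda)$. From $\phi(\hat\theta)\le\phi(\theta)$ we get $q^2/(2\lambda)\le12Gq$, which is the second claim.

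The first claim is clear if $q\le\tau$. Otherwise put $t=\tau/q$ and $u=\theta+t(\hat\theta-\theta)$. The function $\phi$ is $(\chi/\lambda)$-strongly convex on $\Theta$ with minimizer $\hat\theta$, so $\phi(\hat\theta)\le\phi(\theta)-\chi q^2/(2\lambda)$. Hence
$$
\phi(u)\le(1-t)\phi(\theta)+t\phi(\hat\theta)-\frac\chi{2\lambda}t(1-t)q^2\le L(\theta)-\frac\chi{2\lambda}t(2-t)q^2 .
$$
Subtracting $t^2q^2/(2\lambda)$ and using $\chi\le1$ gives $L(u)\le L(\theta)-\chi\tau q/\lambda$. Since $\|u-\theta\|=\tau$, we obtain $q/\lambda\le V_\tau(\theta)/\chi$. ∎

## Appendix C. Anchored estimates: proofs of Theorems 3.3 and 3.4

### C.1 Auxiliary facts

For maps $a_i$ from an index set to $\mathbb R^p$, $i\le n$, let
$$
\mathfrak R(a)=\mathbb E\sup_t\sum_{i,k}\epsilon_{ik}a_{ik}(t),
$$
where the $\epsilon_{ik}$ are independent uniform signs. All index sets below are compact, and all maps are continuous in the index. We use four standard facts.

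**(R1)** Suppose each real function $\Gamma_i$ is $H$-Lipschitz on a closed convex set containing the range of $a_i$. Then $\mathfrak R(\Gamma\circ a)\le\sqrt2H\,\mathfrak R(a)$ (Maurer, 2016). For $p=1$ the factor $\sqrt2$ can be dropped (Ledoux and Talagrand, 1991).

**(R2)** $\mathfrak R(a)$ is at most the sum of the complexities of its $p$ coordinates. If $a_{ik}(v)=\langle v,\psi_{ik}\rangle$ with $\|v\|\le r$ and $\|\psi_{ik}\|\le B$, then $\mathfrak R(a)\le Br\sqrt{np}$, by Cauchy–Schwarz.

**(R3)** If $a_i(t)=\mathbb E_{y_i}b_i(t,y_i)$ and the laws of the $y_i$ do not depend on $t$, then $\mathfrak R(a)\le\sup_{y_1,\dots,y_n}\mathfrak R(b(\cdot,y))$, by Jensen's inequality.

**(R4)** Suppose that i.i.d. summands are bounded in absolute value by $b$ and have complexity at most $R$ for every sample. By symmetrization and McDiarmid's inequality, with probability at least $1-\zeta$ their average is uniformly within $2R/n+b\sqrt{2\log(2/\zeta)/n}$ of its mean.

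### C.2 Proof of Theorem 3.3

**Step 1: Reduction to three coordinates.** For one comparison, let
$$
a_1=\langle u-c,\psi_1\rangle,\qquad a_2=\langle u-c,\psi_2\rangle,\qquad a_3=A_x(u)-A_x(c).
$$
Its summand in $\widehat L_c(u)$ is
$$
\Gamma(a)=e^{a_1+a_2-2a_3}f_s(h_c+a_1-a_2)-f_s(h_c).
$$
The vector $a$ lies in the convex set $\{a\in[-Br,Br]^3:|h_c+a_1-a_2|\le2BD\}$, which contains $0$. On this set, $\Gamma$ has Lipschitz constant at most
$$
e^{4Br}\big(\sqrt6\cdot3\beta BD+\sqrt2\cdot\tfrac32\beta\big)\le8e^{4Br}G/B .
$$
Since $\Gamma(0)=0$, we also have $|\Gamma|\le14e^{4Br}Gr$.

**Step 2: Complexity of the coordinates.** By (R2), $a_1$ and $a_2$ each have complexity at most $Br\sqrt n$. Next,
$$
a_3=\log\mathbb E_{y\sim\pi_c(\cdot\mid x)}\,e^{\langle u-c,\psi(x,y)\rangle}.
$$
The logarithm on $[e^{-Br},e^{Br}]$ and the exponential on $[-Br,Br]$ are both $e^{Br}$-Lipschitz. Applying (R1), (R3), (R1) and (R2) in this order bounds the complexity of $a_3$ by $e^{2Br}Br\sqrt n$.

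**Step 3: Part (a).** By (R1), the summands have complexity at most $24\sqrt2\,e^{6Br}Gr\sqrt n$. Now (R4) bounds the deviation by $(68+20)e^{6Br}Gr\sqrt{\log(e/\zeta)/n}$.

**Step 4: Part (b).** The estimator is unbiased. View each summand as a function of the vector $(\langle u,\psi(x,y)\rangle)_{y\in Y}\in[-BD,BD]^Y$. The gradient of each $\pi_u(y\mid x)$ in these coordinates has norm at most $\sqrt2$. The summand therefore has Lipschitz constant at most
$$
|Y|^2\big(2\sqrt2\cdot3\beta BD+\sqrt2\cdot\tfrac32\beta\big)\le9|Y|^2G/B,
$$
and its absolute value is at most $3|Y|^2GD$. By (R1) and (R2), the complexity is at most $9\sqrt2\,|Y|^{5/2}GD\sqrt n$. The claim follows from (R4). ∎

### C.3 Proof of Theorem 3.4

Put $\alpha_k=\alpha+6k\eta$ and $q_k=\|\theta_{k+1}-\theta_k\|$. Define the additive error
$$
\delta_k=\max_{u\in\Omega}\big\{L(\theta_k)-L(u)-\alpha_k\|u-\theta_k\|\big\}.
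$$

**Step 1: The basic inequality.** Compare $\theta_{k+1}$ with any $u\in\Omega$ in (2), and apply (1) at both points. This gives
$$
L(\theta_{k+1})+(\alpha_k+4\eta)q_k\le L(u)+\alpha_{k+1}\|u-\theta_k\|+2\eta\tau.\tag{6}
$$

**Step 2: Descent.** Taking $u=\theta_k$ in (6),
$$
L(\theta_{k+1})+(\alpha_k+4\eta)q_k\le L(\theta_k)+2\eta\tau.\tag{7}
$$
Summing over $k$ proves (3), because $\alpha_k\ge\alpha$ and $K\eta=\alpha$.

**Step 3: Contraction.** By definition, $L(\theta_k)-L(\theta_{k+1})\le\alpha_kq_k+\delta_k$. Together with (7), this yields
$$
4\eta q_k\le\delta_k+2\eta\tau .
$$
Now insert $\|u-\theta_k\|\le\|u-\theta_{k+1}\|+q_k$ into (6) and maximize over $u$:
$$
\delta_{k+1}\le2\eta q_k+2\eta\tau\le\tfrac12\delta_k+3\eta\tau .
$$
Thus $\delta_K\le2^{-K}\delta_0+6\eta\tau$. Since $\delta_0\le L(\theta_0)-\min_\Omega L$, $6\eta\le\alpha$ and $\alpha_K=7\alpha$, we obtain (4). ∎

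## Appendix D. Convergence analysis and lower bound

### D.1 Proof of Theorem 4.1

The sample count follows from the parameter choices. Since $\alpha\le G$ and $\tau\le r/8$, we have
$$
2^K\ge\frac{12Gr}{\alpha\tau}\ge\frac{12r}\tau\ge96 .
$$
In particular, $K\ge7$.

**Step 1: All batches satisfy (1).** Condition on the history before a batch, which fixes its anchor $\theta_k$. Apply Theorem 3.3(a) at the radii $r_j=2^{1-j}r$ for $j=0,\dots,K$, each with failure probability $\zeta/(JK(K+1))$. Since $e^{6Br_j}\le e$, the deviation on $\Theta\cap\mathbb B(\theta_k,r_j)$ is at most $\eta r_j/2$.

Every $u\in\Omega$ has $\|u-\theta_k\|\le r_0$. If $r_{j+1}<\|u-\theta_k\|\le r_j$ for some $j<K$, the deviation at $u$ is at most $\eta\|u-\theta_k\|$. Otherwise it is at most $\eta r_K/2\le\eta\tau$. By a union bound, (1) holds for every batch with probability at least $1-\zeta$. Steps 2 and 3 take place on this event.

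**Step 2: Some epoch returns.** By (3), an epoch that does not return lowers $L$ by at least
$$
\frac{\alpha r}2-2\alpha\tau\ge\frac{\alpha r}4=\frac\alpha{48B}.
$$
A run of $J$ such epochs would lower $L$ by more than $\Delta$, which is impossible. Applying (3) to the returning epoch as well gives $L(\theta_{\rm out})\le L(\theta_{\rm in})+2\alpha\tau$.

**Step 3: Stationarity.** In the returning epoch, Lemma 3.1 gives $L(c)-\min_\Omega L\le12Gr\le2^K\alpha\tau$. Also $\Theta\cap\mathbb B(\theta_{\rm out},\tau)\subseteq\Omega$. Hence (4) gives
$$
V_\tau(\theta_{\rm out})\le9\alpha=\chi\sqrt\varepsilon/2 .
$$
Since $\tau/\lambda\le\sqrt\varepsilon/2$, Lemma 3.2 yields $\|\nabla F_\lambda(\theta_{\rm out})\|^2\le\varepsilon/4$.

By the second part of Lemma 3.2, the failure event contributes at most $(24G)^2\zeta=\varepsilon/4$ to the expectation. ∎

### D.2 Proof of Corollary 4.2

For (a), take $\Delta=4\beta BD$. Then $B\Delta\le4G$, and the bound follows because $\chi\sqrt\varepsilon\le G$.

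For (b), let $W_0=\min\{e^{4BD},|Y|^{5/3}\}$ and use
$$
n_0=\Big\lceil\frac{200^2WG^2\log(e/\zeta)}{\chi^2\varepsilon}\Big\rceil
$$
comparisons for the warm start. Apply Theorem 3.3(a) with $c=0$ and $r=D$, noting that $L(0)=0$, or apply Theorem 3.3(b). With probability at least $1-\zeta$, the empirical minimizer has excess loss at most
$$
200W_0^{3/2}GD\sqrt{\frac{\log(e/\zeta)}{n_0}}\le\frac{W_0^{3/2}D\chi\sqrt\varepsilon}{\sqrt W}\le\frac{W\chi\sqrt\varepsilon}B=:\Delta .
$$
Theorem 4.1 with this $\Delta$ gives the sample count. It also gives the excess-loss bound, since $2\alpha\tau\le\Delta$. Failure of the warm start adds at most $\varepsilon/4$ to the expected squared gradient. ∎

### D.3 Proof of Theorem 4.3

**Step 1: The instances.** Let $Y=\{y^+,y^-\}$, with $\pi_0$ uniform and $\psi(y^\pm)=\pm B$. Let $\Theta=[0,D_0]$, where $D_0=\min\{D,1/(2B)\}$. Put
$$
\gamma=\frac{16(1+\beta)\sqrt\varepsilon}{\beta B},
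$$
and take $\varepsilon$ small enough that $\gamma<\min\{\frac12-2\rho,\ \frac12\tanh(\beta BD_0)\}$.

In instance $j\in\{0,1\}$, the response $y^+$ beats $y^-$ with probability $\frac12+\rho+j\gamma$, and identical responses receive a fair label. Both oracles are Bradley–Terry and satisfy $\rho<p^\star<1-\rho$. With $t=B\theta\in[0,\frac12]$, two sampled responses differ with probability $\frac12\operatorname{sech}^2t$. Hence
$$
L_j(\theta)=\tfrac12\operatorname{sech}^2(t)\,\big[\log\cosh(\beta t)-2j\beta\gamma t\big].
$$

**Step 2: Derivatives.** Let $\omega=\operatorname{sech}^2(t)(1-2t\tanh t)$, so that $\omega\ge(1-t^2)(1-2t^2)\ge3/8$. Using $\log\cosh(\beta t)\le\beta t\tanh(\beta t)$, we get
$$
L_0'\ge\tfrac12\beta B\omega\tanh(\beta t),\qquad L_0'-L_1'=\beta B\gamma\omega .
$$
Since $L_0'(0)=0$, both instances satisfy $L_j'(0)\le0\le L_j'(D_0)$.

On $[0,\frac12]$, the function $\operatorname{sech}^2$ and its first two derivatives are bounded in absolute value by $1,1,2$. The corresponding bounds for $\log\cosh(\beta t)$ are $\beta^2/8,\ \beta^2/2,\ \beta^2$. The product rule gives $|L_0''|\le2\beta^2B^2$.

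**Step 3: No point is nearly stationary for both instances.** Fix $\theta$. In instance $j$, let $g_j$ be the envelope gradient and $p_j=\theta-\lambda g_j$ the proximal point. Then $g_j-L_j'(p_j)$ lies in the normal cone of $\Theta$ at $p_j$. The endpoint signs from Step 2 imply $|g_j|\ge|L_j'(p_j)|$. Since $2\lambda\beta^2B^2\le\beta$,
$$
\tfrac38\beta B\gamma\le L_0'(p_1)-L_1'(p_1)\le|g_0|+2\beta^2B^2|p_0-p_1|+|g_1|\le(1+\beta)\big(|g_0|+|g_1|\big).
$$
Thus $|g_0|+|g_1|\ge6\sqrt\varepsilon$ at every $\theta$.

**Step 4: Testing.** By Markov's inequality and Step 3, the event $|g_0(\theta_{\rm out})|<3\sqrt\varepsilon$ has probability at least $8/9$ in instance $0$ and at most $1/9$ in instance $1$. By Pinsker's inequality, the KL divergence of the transcript in instance $1$ from that in instance $0$ exceeds $1$.

Each label contributes at most $\gamma^2/(\frac14-\rho^2)\le16\gamma^2/3$ to this divergence, whichever pair is queried. Unlabeled draws contribute nothing. The chain rule gives $N\ge3/(16\gamma^2)$, which implies the claim. ∎

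## Appendix E. Proof of Theorem 5.1

Write $\widetilde L=U+\widehat Q$, $\Sigma=\mathbb E_{d_0}\Sigma_z$ and $\|v\|_M^2=v^\top Mv$. Below, $\Lambda_0\ge1$ is a constant of the same form as $\Lambda$, large enough for the finitely many bounds in Steps 1 and 2. We choose $\Lambda\ge(6B^2+2)\Lambda_0$.

**Step 1: The labeled term.** Let $b=\sup_\Theta\|\nabla\widehat Q-\nabla Q\|$. For $u\in\Theta$ and $\|v\|\le1$,
$$
\langle v,\nabla(w_{0,u}h_u)\rangle=e^{a_1+a_2-2a_3}\big[a_4-a_5+(a_1-a_2)(a_4+a_5-2e^{-a_3}a_6)\big].
$$
Here $a_1,a_2,a_3$ are as in Appendix C.2 with $c=0$, and
$$
a_4=\langle v,\psi_1\rangle,\qquad a_5=\langle v,\psi_2\rangle,\qquad a_6=\mathbb E_{y\sim\pi_0(\cdot\mid x)}\big[e^{\langle u,\psi(x,y)\rangle}\langle v,\psi(x,y)\rangle\big].
$$
These coordinates lie in the box $|a_1|,|a_2|,|a_3|\le BD$, $\ |a_4|,|a_5|\le B$, $\ |a_6|\le Be^{BD}$. On this box, the displayed function and its Lipschitz constant are at most $\operatorname{poly}(B,D)e^{O(BD)}$.

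Each coordinate, indexed by $(u,v)$, has complexity at most $\operatorname{poly}(B,D)e^{O(BD)}\sqrt m$. For $a_1,\dots,a_5$, this follows from Appendix C.2 and (R2). For $a_6$, apply (R3), then (R1) to the map $(p,q)\mapsto e^pq$ on $[-BD,BD]\times[-B,B]$, and then (R2).

The variable $b$ is the uniform deviation of these summands multiplied by $-\beta s/2$. Applying (R1) and integrating the tail bound (R4) gives
$$
\mathbb E\,b^2\le\Lambda_0^2/m.\tag{8}
$$

**Step 2: Curvature and variance.** On $\Theta$ we have $\pi_u\le e^{2BD}\pi_0$. Hence $w_{0,u}\le e^{4BD}$ and, for all $v$,
$$
\max\big\{\langle\psi_1-\psi_2,v\rangle^2,\ \langle S_u,v\rangle^2,\ |v^\top\nabla S_uv|\big\}\le12e^{2BD}\,v^\top\Sigma_zv.\tag{9}
$$
Let $\ell$ be either a tangent of $u\mapsto\varphi(h_u)$ at a point of $\Theta$, or the linear function $-\frac\beta2sh_u$. In both cases $|\ell|\le9\beta BD$ on $\Theta$, and $\nabla\ell$ is $\psi_1-\psi_2$ times a scalar of modulus at most $\beta$. By (5) and (9),
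$$
|v^\top\nabla^2(w_{0,u}\ell)v|\le\Lambda_0\,v^\top\Sigma_zv.\tag{10}
$$
By (9), we also have $\langle w_{0,u}\xi_u,v\rangle^2\le\Lambda_0\,v^\top\Sigma_zv$. Both $\|\nabla\widehat Q\|$ and $\|g\|$ are at most $\Lambda_0$ on $\Theta$.

Since $\|\Sigma_z\|_F\le\operatorname{tr}\Sigma_z\le3B^2$, we have $k\le6B^2/\alpha$ and $\mathbb E\|\Sigma_2-\Sigma\|_F\le3B^2/\sqrt n$. We require $n\ge54B^4\alpha^{-2}\log(e/\zeta)$. McDiarmid's inequality then gives $\|\Sigma_2-\Sigma\|_F\le\alpha$ with probability at least $1-\zeta$. Condition on any $Z_1,Z_2$ for which this holds. Then
$$
\Lambda_0(\Sigma+\Sigma_1)\preceq\Lambda_0(6B^2\Pi+2\alpha I)\preceq M .
$$
Now use the tangent argument of Appendix B.1 for $U$ and Taylor's formula for $\widehat Q$, both with the Hessian bound (10). For $u,u'\in\Theta$ and $z\sim d_0$, this gives
$$
\widetilde L(u')\ge\widetilde L(u)+\langle\mathbb E_z\,g(u;z),u'-u\rangle-\tfrac12\|u'-u\|_M^2.\tag{11}
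$$
Moreover,
$$
\operatorname{Var}_z\langle g(u;z),v\rangle\le\Lambda_0\,v^\top\Sigma v\le\|v\|_M^2.\tag{12}
$$

**Step 3: One sample solves every subproblem.** For $c\in\mathcal C$, let $\Phi_c(u)=\widetilde L(u)+\|u-c\|_M^2$ and $\Phi_c^\star=\min_\Theta\Phi_c$. By (11), $\Phi_c$ is convex. Fix $c$, let $u^\star$ be a minimizer, and put $\delta_j=\|u_j-u^\star\|_M^2$. Let $g_j=g(u_j;z_j)+2M(u_j-c)$, and let $\bar g_j$ be its mean given $z_1,\dots,z_{j-1}$. By (11),
$$
\Phi_c(u_j)-\Phi_c^\star\le\langle\bar g_j,u_j-u^\star\rangle-\tfrac12\delta_j.\tag{13}
$$
We have $\Lambda\alpha I\preceq M\preceq2\Lambda I$ and $\|g_j\|\le\Lambda(8D+5)$. Projection is nonexpansive, so
$$
\langle g_j,u_j-u^\star\rangle\le\frac{\Lambda\alpha j}4\big(\|u_j-u^\star\|^2-\|u_{j+1}-u^\star\|^2\big)+\frac{\|g_j\|^2}{\Lambda\alpha j}.
$$
Summation by parts gives
$$
\sum_{j\le n}\langle g_j,u_j-u^\star\rangle\le\frac14\sum_{j\le n}\delta_j+\frac{\Lambda(8D+5)^2(1+\log n)}\alpha.\tag{14}
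$$

The martingale differences $X_j=\langle\bar g_j-g_j,u_j-u^\star\rangle$ satisfy $|X_j|\le4\Lambda D$. By (12), their conditional variances are at most $\delta_j$. Take $t=1/(4\Lambda(D+1))\le1/4$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(t\sum_{i\le j}(X_i-\delta_i/4)\big)$ is a supermartingale. Thus, with probability at least $1-\zeta/|\mathcal C|$,
$$
\sum_{j\le n}X_j\le\frac14\sum_{j\le n}\delta_j+4\Lambda(D+1)\log\frac{|\mathcal C|}\zeta.\tag{15}
$$
When we sum (13) and insert (14) and (15), the terms $\delta_j$ cancel. Convexity then yields
$$
\Phi_c(u(c))-\Phi_c^\star\le\frac\Lambda n\Big[\frac{(8D+5)^2(1+\log n)}\alpha+4(D+1)\log\frac{|\mathcal C|}\zeta\Big].\tag{16}
$$
We have $\log|\mathcal C|\le k\log\big(1+2(D+1)\sqrt k/\alpha\big)$ and $k\le6B^2/\alpha$. So there is a deterministic $n=\widetilde O(\alpha^{-3})$ that meets the requirement of Step 2 and makes the right side of (16) at most $\alpha^2$. This is the $n$ used by the algorithm.

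The set $\mathcal C$ is independent of $Z_3$. By a union bound, with probability at least $1-\zeta$,
$$
\Phi_c(u(c))\le\Phi_c^\star+\alpha^2\quad\text{for all }c\in\mathcal C.\tag{17}
$$
In particular, (17) covers the adaptively chosen centers. Steps 4 and 5 take place on this event.

**Step 4: Termination.** For $c$ in the range of $\Pi$,
$$
\|u-c\|_M^2=\Lambda(1+\alpha)\|\Pi u-c\|^2+\Lambda\alpha\|u-\Pi u\|^2 .
$$
Suppose a round does not return, and let $c'$ be the next center. Then $\|\Pi u(c)-c\|>2\alpha$ and $\|\Pi u(c)-c'\|\le\alpha/2$. Hence $c'\in\mathcal C$ and
$$
\Phi_{c'}^\star\le\Phi_{c'}(u(c))\le\Phi_c(u(c))-3\alpha^2\le\Phi_c^\star-2\alpha^2 .
$$
Initially $\Phi_0^\star\le\widetilde L(0)=0$. Since $U\ge0$, we always have $\Phi_c\ge\widehat Q\ge-\Lambda D$. So some round within the limit returns. There are $O(\alpha^{-2})$ rounds of $n$ steps each, which gives the stated step count.

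**Step 5: Stationarity.** Let $\theta=u(c)$ be the output. The stopping rule gives
$$
\|M(\theta-c)\|\le\Lambda(1+\alpha)\,2\alpha+\Lambda\alpha D\le\Lambda(4+D)\alpha .
$$
For $u\in\Theta\cap\mathbb B(\theta,\alpha)$, inequality (17) implies
$$
\widetilde L(\theta)-\widetilde L(u)\le\alpha^2+2\langle M(\theta-c),u-\theta\rangle+\|u-\theta\|_M^2\le\Lambda(11+2D)\alpha^2 .
$$
The difference $L-\widetilde L=Q-\widehat Q$ is $b$-Lipschitz on $\Theta$. Hence $V_\alpha(\theta)\le\Lambda(11+2D)\alpha+b$. By Lemma 3.2 and the choice of $\alpha$,
$$
\|\nabla F_\lambda(\theta)\|\le\frac{\sqrt\varepsilon}4+\frac b\chi .
$$
The failure events of Steps 2 and 3 have total probability at most $2\zeta$. Using (8), we conclude that
$$
\mathbb E\|\nabla F_\lambda(\theta_{\rm out})\|^2\le\frac\varepsilon8+\frac{2\Lambda^2}{\chi^2m}+2\zeta(24G)^2\le\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon2<\varepsilon .\qquad∎
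$$

## Appendix F. Limitations and future work

The optimality claims concern the dependence on $\varepsilon$. The factor $W$ in Corollary 4.2(b) is either exponential in $BD$ or polynomial in $|Y|$, and the constants in Theorem 5.1 are exponential in $BD$. With constants polynomial in $BD$ and independent of $|Y|$, we prove only the $\widetilde O(\varepsilon^{-3/2})$ bound of Corollary 4.2(a).

Algorithm 1 relies on global minimization of empirical objectives. Algorithm 2 avoids this and is optimal in labels, but it takes more gradient steps than LGA's method. We leave open whether a polynomial-time method can use only $\widetilde O(\varepsilon^{-1})$ pairs in total, independently of the dimension. All results here are theoretical and are restricted to log-linear policies.
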